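# Optimal rank selection in latent variable Gaussian graphical models, via a comparison with matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n\ge 4p$ Gaussian vectors whose concentration matrix $\Omega^*=S^*-L^*$ has eigenvalues bounded above and below. The matrix $S^*$ has degree at most $s$ and edge strengths at least $\theta\ge0$, and $L^*\succeq0$ is bounded with coherence at most $\epsilon$. We assume that $s\epsilon$ is below a small constant, and polynomially small in $p$ if $\theta>0$. With $\ell=\log(e+s^2/p)$, we show that the latent eigenvalue needed to recover the rank of $L^*$ is
$$\sqrt{p/n}+s(n\ell)^{-1/2}e^{-\theta\sqrt{n\ell}},$$
up to constant factors in this quantity and in $\theta$, whenever it is at most one and $p$ is large. The proof rests on a comparison of experiments that needs no sparsity or rank assumption. For $n\ge4p$ and eigenvalues bounded above and below, the sample and one observation of $\Omega^*$ in Gaussian noise of order $n^{-1/2}$ can be simulated from each other. The cost is a constant factor in the noise level and an exponentially small error.

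## 1. Introduction

The zeros of a Gaussian concentration matrix describe conditional independence, and a sparse concentration matrix can be learned from few observations. See Meinshausen and Bühlmann (2006) and Cai, Liu and Luo (2011). Unobserved variables destroy this sparsity. Chandrasekaran, Parrilo and Willsky (2012a) noted that the $p$ observed variables then have concentration matrix $\Omega^*=S^*-L^*$. The sparse matrix $S^*$ carries the conditional graph, and the rank of $L^*\succeq0$ counts the latent variables. This paper determines how strong the latent variables must be for their number to be recoverable.

Let $X_1,\dots,X_n$ be independent $N(0,(\Omega^*)^{-1})$ vectors, and let $P_L$ be the projection onto the range of $L$. Fix $M\ge2$. For an integer $s\ge1$, $\epsilon\ge1/p$ and $\theta\ge0$, we consider the class

$$
\begin{aligned}
\mathcal U(s,\epsilon,\theta)=\Big\{(S,L):\ &M^{-1}I\preceq S-L\preceq MI,\quad 0\preceq L\preceq MI,\quad \max_i(P_L)_{ii}\le\epsilon,\\
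&\max_i\sum_{j\ne i}\mathbf 1\{S_{ij}\ne0\}\le s,\quad |S_{ij}|\notin(0,\theta)\text{ for }i\ne j\Big\}.
\end{aligned}\tag{1}
$$

The rank is unknown and may be as large as $\epsilon p$. Let $\sigma$ be the smallest nonzero eigenvalue of $L^*$, with $\sigma=\infty$ if $L^*=0$.

In the translation given by Ren and Zhou (2012), the original guarantee for regularized maximum likelihood requires irrepresentability together with $\theta\gtrsim\sqrt{p/n}$, $\sigma\gtrsim s^3\sqrt{p/n}$ and $n\gtrsim s^4p$. Ren and Zhou asked what the optimal conditions are. They showed that $\sigma\gtrsim\sqrt{p/n}$ suffices when the entries of $L^*$ are at most of order $M_p^2\sqrt{(\log p)/n}$ and $M_p^2s\le\sqrt{p/\log p}$, where $M_p$ bounds the matrix $l_1$ norms of both components. Their proof passes through exact recovery of the graph. The rejoinder of Chandrasekaran, Parrilo and Willsky (2012b) asked how far the conditions on $\theta$ and $\sigma$ can be weakened without forcing $L^*$ to vanish.

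We answer these questions for rank consistency. Let $c_0$ be a small absolute constant and fix $\gamma\in(0,1)$. We assume $n\ge4p$ and one of

$$
\text{(I)}\quad \theta=0\ \text{ and }\ s\epsilon\le c_0,\qquad\qquad\text{(II)}\quad s\epsilon\le c_0p^{-\gamma}.\tag{2}
$$

Some such condition is needed. If $s\epsilon\ge1$ and $s<p$, a constant block of size $s+1$ is both sparse and incoherent, so for $\theta=0$ the rank is not identifiable. Define

$$
\rho(\theta)=\sqrt{\frac pn}+\frac{s}{\sqrt{n\ell}}\exp\big(-\theta\sqrt{n\ell}\big),\qquad \ell=\log\Big(e+\frac{s^2}{p}\Big).\tag{3}
$$

Theorems 2 and 3 show that, for large $p$, the rank can be recovered if $\sigma\ge C\rho(c\theta)$. No procedure can recover it if $\sigma$ is only known to exceed $c\min\{\rho(C\theta),1\}$. The same bounds hold for estimating $L^*$ in spectral norm. When $p/n\to0$, there are three consequences under (2).

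1. If $s\lesssim\sqrt p$, the threshold is $\sqrt{p/n}$. No condition on edge strengths, matrix $l_1$ norms or irrepresentability is needed, and the entries of $L^*$ need not shrink with $n$.
2. If $s\gg\sqrt p$ and $\theta=0$, the rate $\sqrt{p/n}$ is unattainable. Many weak edges can imitate a latent variable of strength $\min\{s/\sqrt{n\ell},1\}$.
3. If $s\gg\sqrt p$, the rate $\sqrt{p/n}$ returns once $\theta$ reaches the order $\sqrt{\ell/n}$, and not before.

Both bounds come from a result about general concentration matrices. Let $Z$ be a symmetric matrix with independent centered Gaussian entries, of variance 1 above the diagonal and 2 on it. Theorem 1 shows that for $n\ge4p$ and $M^{-1}I\preceq\Omega\preceq MI$, the sample lies between two experiments of the form

$$
Y=\Omega+\tau Z,\qquad \tau\asymp n^{-1/2},\tag{4}
$$

with exponentially small Le Cam deficiencies. Wainwright (2012) suggested treating the inverse sample covariance as a noisy observation of $S^*-L^*$. Theorem 1 allows the noise to be taken independent and Gaussian, and shows that only a constant factor in the sample size is lost.

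Among later works on this model, Meng, Eriksson and Hero (2014) bounded the Frobenius error, Ren et al. (2015) studied individual edges, and Peng and Shen (2026) studied exact recovery of the graph and the rank under contamination. The condition $s\epsilon\lesssim1$ is familiar from robust principal component analysis [Hsu, Kakade and Zhang (2011), Netrapalli et al. (2014)]. The logarithm in (3) has a scalar antecedent in the estimation of a null mean under sparse contamination, and we borrow the Fourier method used there [Cai and Jin (2010), Kotekal and Gao (2025)].

A Wishart matrix is itself close to a Gaussian matrix only when $n\gg p^3$ [Jiang and Li (2015), Bubeck et al. (2016)]. Reductions between particular spiked models were given by Brennan and Bresler (2020) and Bresler and Harbuzova (2025). We do not know of an earlier two-sided comparison that is uniform in $\Omega$ at $n\asymp p$.

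Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\varphi$ is the standard normal density. The constants $c,C$ may change from line to line. Unless stated otherwise, those in the proofs are absolute.

## 2. Comparison with Gaussian matrix denoising

In this section we construct randomizations between the sample and (4). Give the symmetric matrices the inner product $\langle A,B\rangle=\operatorname{tr}(AB)/2$, with norm $|A|$ and Laplacian $\Delta$. Then $Z$ is the standard Gaussian element. Let $\phi_t$ be the density of $\sqrt tZ$.

Running the heat equation backward on a likelihood gives a signed kernel, a device used by Lou, Bresler and Pananjady (2025). Our task is to show that for the Wishart family this kernel is essentially positive, although the dimension is of order $p^2$.

### 2.1. A positive deconvolution of the determinant

For an integer $m\ge1$ and $t>0$, let $h\in\mathbb R^m$ be independent of $Z$, with density proportional to $V(h)^4e^{-\|h\|^2/(2t)}$, where $V(h)=\prod_{a<b}(h_a-h_b)$. Define

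$$
\Pi(Y,h)=\prod_{a=1}^m\det(Y+h_aI),\qquad q(Y)=\mathbb E\,\Pi(Y,h),
$$
$$
q^+(Y)=\mathbb E\big[\Pi(Y,h)\mathbf 1\{Y+h_aI\succ0\text{ for all }a\}\big].
$$

The first lemma is a known duality [Brézin and Hikami (2001), Desrosiers (2009)]. We include a short proof.

**Lemma 1.** *For all symmetric $Y$ and $W$,*
$$q(Y)=\mathbb E\det(Y+i\sqrt tZ)^m,\qquad \mathbb E\,q(W+\sqrt tZ)=\det(W)^m.$$

**Proof.** Put $G_a=(Y+h_aI)^{-1}$. For symmetric $G$ we have $\mathbb E(\operatorname{tr}GZ)^2=2\operatorname{tr}G^2$ and $\mathbb E\operatorname{tr}(GZGZ)=\operatorname{tr}G^2+(\operatorname{tr}G)^2$. Differentiating $\Pi$ twice in the direction $Z$ and averaging gives

$$
\frac{\Delta\Pi}{\Pi}=4\sum_{a<b}\operatorname{tr}(G_aG_b)-\sum_a\big[(\operatorname{tr}G_a)^2-\operatorname{tr}G_a^2\big].
$$

The derivatives in $h$ are $\partial_a\Pi=\Pi\operatorname{tr}G_a$ and $\partial_a^2\Pi=\Pi[(\operatorname{tr}G_a)^2-\operatorname{tr}G_a^2]$. Also $G_a-G_b=-(h_a-h_b)G_aG_b$. Hence, for almost every $h$,

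$$
-\Delta\Pi=\sum_a\partial_a^2\Pi+4\sum_{a<b}\frac{\partial_a\Pi-\partial_b\Pi}{h_a-h_b}=V^{-4}\operatorname{div}_h(V^4\nabla_h\Pi).
$$

Integration by parts yields $-\Delta q=t^{-1}\mathbb E[h\cdot\nabla_h\Pi]$. The right side equals $2\partial_tq$, because the law of $h/\sqrt t$ does not depend on $t$.

This is a linear differential equation in a finite-dimensional space of polynomials, and $q\to\det^m$ as $t\to0$. Thus $q=e^{-t\Delta/2}\det^m$. Both claims follow, since on polynomials $e^{t\Delta/2}$ and $e^{-t\Delta/2}$ are averages over the shifts $\sqrt tZ$ and $i\sqrt tZ$. ∎

**Lemma 2.** *Let $\xi$ have density proportional to $|F(x)|e^{-x^2/2}$, where $F\ne0$ is a polynomial of degree at most $d$, and $d\ge1$. Then $\mathbb P(|\xi|>C\sqrt d)\le e^{-d}$.*

**Proof.** Let $U$ be uniform on $[-1,1]$. For every complex $z$,
$$\mathbb E\log|U-z|\ge\log\frac{1+|z|}{3e}.$$
Indeed, $|U-z|\ge(1+|z|)/3$ if $|z|\ge2$, and always $\mathbb E\log|U-z|\ge\mathbb E\log|U|=-1$.

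For $|y|\ge1$ we have $|y-z|\le|y|(1+|z|)$. Factoring $F$ and using Jensen's inequality gives
$$|F(\sqrt d\,y)|\le(3e|y|)^d\,\mathbb E|F(\sqrt d\,U)|.$$
Bound the normalizing integral below by its part on $|y|\le1$. The tail probability is then at most $e^{d/2}\int_C^\infty(3ey)^de^{-dy^2/2}dy$, which is below $e^{-d}$ for large $C$. ∎

**Lemma 3.** *Let $m+p\le n$ and $\delta=C_0\sqrt{tn}$, with $C_0$ a large absolute constant. Then $\mathbb P(\|\sqrt tZ\|>\delta)\le e^{-n}$, and the following hold.*

*(a) If $Y\succ\delta I$, then $q^+(Y)\ge(1-e^{-n})q(Y)$.*

*(b) If $W\succ2\delta I$, then both*
$$\mathbb E\,q^+(W+\sqrt tZ)\quad\text{and}\quad\mathbb E\big[q^+(W+\sqrt tZ)\mathbf 1\{\|\sqrt tZ\|\le\delta\}\big]$$
*equal $(1+O(e^{-n}))\det(W)^m$.*

**Proof.** Reweight the law of $(Z,h)$ by $|\Pi(W+\sqrt tZ,h)|$. Given all the other variables, $h_a/\sqrt t$ has a density as in Lemma 2, with degree at most $4m+p\le4n$. For a unit vector $v$, the same is true of $v^TZv/\sqrt2$, given $h$ and the component of $Z$ orthogonal to $vv^T$. Here the degree is at most $m$, because a determinant is affine along a direction of rank one.

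The norm $\|Z\|$ is at most twice the maximum of $|v^TZv|$ over a $1/4$-net of at most $9^p$ points. Lemma 2 with $d=4n$ therefore shows that
$$\mathcal G=\{\|\sqrt tZ\|\le\delta,\ \max_a|h_a|\le\delta\}$$
has reweighted probability at least $1-(9^p+m)e^{-4n}\ge1-e^{-n}$. The same argument without reweighting gives the first assertion.

On $\mathcal G$, all the matrices $W+\sqrt tZ+h_aI$ are positive definite. So both expectations in (b), and also $\mathbb E\Pi$, lie between $(1-2e^{-n})\mathbb E|\Pi|$ and $\mathbb E|\Pi|$. Lemma 1 gives $\mathbb E\Pi=\det(W)^m$, which proves (b).

For (a), reweight $h$ alone by $|\Pi(Y,h)|$. This gives $q^+(Y)\ge(1-e^{-n})\mathbb E|\Pi(Y,h)|$. ∎

### 2.2. Randomization procedures

The statistic $A=\sum_kX_kX_k^T$ is sufficient, so it is enough to transform $A$ or to simulate it. Its density is

$$
w_\Omega(A)=\det(\Omega)^{n/2}e^{-\langle\Omega,A\rangle}w(A),\qquad w(A)=c_{n,p}\det(A)^{(n-p-1)/2}\mathbf 1\{A\succ0\}.
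$$

Let $\tau_-=c/(M\sqrt n)$ and $\tau_+=CM/\sqrt n$, with $c$ small and $C$ large.

*From a noisy matrix to a sample.* We may take $n$ even, by simulating one extra observation if necessary. Define $q^+$ with $m=n/2$ and $t=\tau_-^2$. Given $Y$, draw $A$ from the density proportional to

$$
k(A\mid Y)=w(A)\,e^{-\langle Y,A\rangle-t|A|^2/2}\,q^+(Y+tA).\tag{5}
$$

*From a sample to a noisy matrix.* We may take $n-p-1$ even, by discarding one observation if necessary. Define $q^+$ with $m=(n-p-1)/2$ and $t=\tau_+^{-2}$. Given $A$,

$$
\text{draw }B\text{ from the density proportional to }\phi_t(B-A)\,q^+(B),\quad\text{and output }Y=(B-A)/t.\tag{6}
$$

Neither procedure depends on $\Omega$.

**Theorem 1.** *Suppose that $n\ge4p$ and $M^{-1}I\preceq\Omega\preceq MI$.*

*(i) Applied to $\Omega+\tau_-Z$, procedure (5) yields a sample within total variation distance $Ce^{-cn}$ of $N(0,\Omega^{-1})^{\otimes n}$.*

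*(ii) Applied to a sample from $N(0,\Omega^{-1})^{\otimes n}$, procedure (6) yields a matrix within total variation distance $Ce^{-cn}$ of $\Omega+\tau_+Z$.*

*All constants are absolute.*

**Proof.** We may assume that $n$ is large.

(i) The choice of $\tau_-$ ensures $2\delta<1/M$. Let $\kappa(Y)=\int k(A\mid Y)\,dA$, which is finite and positive. Completing the square gives

$$
\phi_t(Y-\Omega)\,k(A\mid Y)=w(A)e^{-\langle\Omega,A\rangle}\,\phi_t(Y+tA-\Omega)\,q^+(Y+tA).
$$

By Lemma 3(b), uniformly in $A$,

$$
\int\phi_t(Y-\Omega)\,k(A\mid Y)\,dY=(1+O(e^{-n}))\,w_\Omega(A).\tag{7}
$$

In particular $\mathbb E\kappa(Y)=1+O(e^{-n})$. Replacing $k$ by $k/\kappa$ changes the left side of (7) by at most $\mathbb E|\kappa(Y)-1|$ in $L^1$. It remains to bound this expectation.

Let $Y\succ\delta I$. The Gaussian shift formula and Lemma 1 give

$$
\mathbb E\Big[\det(Y+i\sqrt tZ)^m e^{-\langle Y+i\sqrt tZ,A\rangle}\Big]=e^{-\langle Y,A\rangle-t|A|^2/2}\,q(Y+tA).\tag{8}
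$$

The identity $\int\det(\Gamma)^me^{-\langle\Gamma,A\rangle}w(A)\,dA=1$ extends by analytic continuation to all complex symmetric $\Gamma$ with positive definite real part. By Fubini's theorem, (8) therefore integrates to one against $w$. Since $Y+tA\succ\delta I$, Lemma 3(a) implies $\kappa(Y)\ge1-e^{-n}$.

The event $Y\succ\delta I$ has probability at least $1-e^{-n}$. Hence
$$\mathbb E|\kappa-1|=\mathbb E(\kappa-1)+2\,\mathbb E(1-\kappa)_+=O(e^{-n}).$$

(ii) After the parity adjustment, $n\ge3p$. Put $b=n/(10M)$. The bound of Davidson and Szarek (2001) on the smallest singular value of a Gaussian matrix gives $\mathbb P(A\succeq bI)\ge1-e^{-n/200}$. The choice of $\tau_+$ ensures $\delta\le b/10$ and $tM\le b/10$.

Let $J$ be the joint density of $(A,B)$, and let
$$\mathcal R=\{A\succeq0.5bI,\ B\succeq0.9bI\}.$$
Given $A\succeq bI$, Lemma 3(b) shows that $\|B-A\|\le\delta$ with probability $1-O(e^{-n})$. Thus $J(\mathcal R)\ge1-Ce^{-cn}$.

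On $\mathcal R$, the normalizing constant in (6) is $(1+O(e^{-n}))\det(A)^m$, and it cancels the determinant in $w(A)$. Completing the square, we find that $J=(1+O(e^{-n}))J_1$ on $\mathcal R$, where

$$
J_1(A,B)=F(B)\,\phi_t(B-A-t\Omega),
$$
$$
F(B)=c_{n,p}\det(\Omega)^{n/2}e^{t|\Omega|^2/2-\langle\Omega,B\rangle}q^+(B)\,\mathbf 1\{B\succeq0.9bI\}.
$$

Regard $J_1$ as a measure on all pairs of symmetric matrices. It is a product measure in $(B,B-A)$, whose second factor is the law of $t\Omega+\sqrt tZ$. That matrix has norm at most $0.2b$ with probability at least $1-e^{-n}$. So $\mathcal R$ carries at least a fraction $1-e^{-n}$ of the mass of $J_1$.

It follows that $\|J-J_1\|_{L^1}\le Ce^{-cn}$. Hence $(B-A)/t$ is within $Ce^{-cn}$ of $\Omega+t^{-1/2}Z$ in total variation. ∎

**Remark 1.** Theorem 1 applies to any decision problem about a subset of $\{M^{-1}I\preceq\Omega\preceq MI\}$ with loss in $[0,1]$. Up to $Ce^{-cn}$, the minimax risk based on $n\ge4p$ observations lies between the minimax risks in (4) at noise levels $\tau_-$ and $\tau_+$.

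**Remark 2.** If the coordinates of $h$ are ordered, the densities in (5) and (6) are marginals of explicit log-concave densities in $(A,h)$ and $(B,h)$. We do not analyze the cost of sampling from them.

## 3. Rank consistency

In this section we establish the rate (3). We write $\omega=\sqrt\ell$ and $R=\sqrt p+s/\omega$. If $s>\sqrt p$, then $e^\ell\le4s^2/p$, and so

$$
e^{\ell/8}\sqrt p\le2se^{-3\ell/8}\le Cs\,\omega^{-1}e^{-\ell/4}.\tag{9}
$$

### 3.1. Estimation procedure for $L^*$

Increasing $\epsilon$ enlarges the class (1). We may therefore set $\epsilon=c_0/s$ in case (I) and $\epsilon=c_0p^{-\gamma/2}/s$ in case (II). In case (II) we have $s\le c_0p^{1-\gamma}$, so $1/\epsilon\le p^{1-\gamma/2}$.

We first apply (6), and proceed as if we had observed $\Omega^*+\tau_+Z$. From this matrix we can generate independent copies $\Omega^*+\nu_kZ_k$ whenever $\sum_k\nu_k^{-2}\le\tau_+^{-2}$, because the precision-weighted average of such copies is sufficient.

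An odd function $g$ is called a *score with parameters $(\alpha,\Lambda)$* if $|g'|\le\Lambda$ and $f=g*\varphi$ satisfies
$$f'(0)=1,\qquad|f'|\le C,\qquad|f''|\le C\alpha.$$
We put $\beta(\vartheta)=\sup_{|x|\ge\vartheta}|f(x)|$. This quantity controls the bias caused by one edge. The basic example is

$$
g(x)=e^{\alpha^2/2}\,\frac{\sin\alpha x}{\alpha},\qquad f(x)=\frac{\sin\alpha x}{\alpha},\qquad\Lambda=e^{\alpha^2/2},\qquad\beta(0)=\frac1\alpha.\tag{10}
$$

A lower bound on the edge strengths permits a smaller bias.

**Lemma 4.** *Let $s>\sqrt p$ and $\vartheta\ge0$. There is a score with $\alpha=\omega$ and*
$$s\beta(\vartheta)+\Lambda\sqrt p\le CR_\vartheta,\qquad\text{where }R_\vartheta=\sqrt p+s\,\omega^{-1}e^{-c\omega\vartheta}.$$

**Proof.** If $\vartheta>\omega$, take $g(x)=2^{3/2}xe^{-x^2/2}$. Then $f(x)=xe^{-x^2/4}$ and $\Lambda\le C$. Moreover $\beta(\vartheta)\le Ce^{-\vartheta^2/8}\le C\omega^{-1}e^{-\omega\vartheta/16}$.

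If $\vartheta\le\omega$, put $\omega_0=\omega/4$ and $K=\max\{1,\lfloor\omega_0\vartheta/e\rfloor\}\le\ell$. With $y=\omega_0x/K$, define

$$
f(x)=\frac K{\omega_0}\sin y\,\Big(\frac{\sin y}y\Big)^{K-1}=\frac K{\omega_0}\,\mathbb E\sin(\zeta x).
$$

Here $\zeta=\omega_0(1+U_1+\dots+U_{K-1})/K$, and the $U_j$ are independent and uniform on $[-1,1]$. Then $f=g*\varphi$ for $g(x)=(K/\omega_0)\mathbb E[e^{\zeta^2/2}\sin\zeta x]$. Since $|\zeta|\le\omega_0$, we may take $\Lambda=Ke^{\omega_0^2/2}\le Ce^{\ell/8}$. As $\omega\vartheta\le\ell$, inequality (9) gives $\Lambda\sqrt p\le CR_\vartheta$.

Next,
$$f'(x)=\Big(\frac{\sin y}y\Big)^{K-1}\Big[\frac{\sin y}y+K\Big(\cos y-\frac{\sin y}y\Big)\Big].$$
This equals one at zero. It is bounded uniformly in $K$, because $|\sin y/y|\le e^{-c\min(y^2,1)}$ and $|\cos y-\sin y/y|\le2\min(y^2,1)$. Bernstein's inequality for functions of exponential type $\omega_0$ then gives $|f''|\le C\omega$.

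Finally, $\beta(\vartheta)\le(K/\omega_0)e^{-(K-1)}$. This is immediate for $K=1$, and for $K\ge2$ it holds because $|x|\ge\vartheta$ implies $|y|\ge e$. Hence $\beta(\vartheta)\le C\omega^{-1}e^{-c\omega\vartheta}$. ∎

A *refinement step* uses a symmetric estimate $L_0$, a score $g$, and two fresh copies $Y',Y''$ at noise level $\nu$. Define $T'$ by

$$
T'_{ij}=(L_0)_{ij}-\nu\,g\Big(\frac{Y'_{ij}+(L_0)_{ij}}\nu\Big)\mathbf 1\{i\ne j\},
$$

and define $T''$ in the same way from $Y''$. Let $Q$ solve the convex program

$$
\min\|T'(I-Q)\|\qquad\text{subject to}\qquad0\preceq Q\preceq I,\quad\max_iQ_{ii}\le\epsilon.\tag{11}
$$

The new estimate is $L_1=T''-(I-Q)T''(I-Q)$. This is a relaxed form of the tangent space projection used, for example, by Cai, Cai and Wei (2019). We measure errors by
$$\|D\|_\epsilon=\max\big\{\|D\|,\ \epsilon^{-1/2}\max_i\|De_i\|\big\}.$$

**Lemma 5.** *Suppose that $\|L_0-L^*\|_\epsilon\le d$ and $x>0$. Given $L_0$, with probability at least $1-Cpe^{-x}$,*

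$$
\|L_1-L^*\|_\epsilon\le C\Big\{\sqrt{s\epsilon}\,d+\frac{\alpha\epsilon d^2}\nu+\nu s\,\beta(\theta/\nu)+\nu\Lambda\sqrt{p+x/\epsilon}\Big\}.\tag{12}
$$

**Proof.** Let $D=L_0-L^*$. Write $T'-L^*=H+N'$ and $T''-L^*=H+N''$, where $H$ is the common mean. Then $H_{ii}=D_{ii}$ and, for $i\ne j$,
$$H_{ij}=D_{ij}-\nu f\big((S^*_{ij}+D_{ij})/\nu\big).$$
If $S^*_{ij}=0$, Taylor's theorem gives $|H_{ij}|\le C\alpha D_{ij}^2/\nu$. Otherwise $|H_{ij}|\le C|D_{ij}|+\nu\beta(\theta/\nu)$. Each row of $D$ has norm at most $\sqrt\epsilon\,d$, so each row of $H$ has $l_1$ norm at most
$$b=C\{\sqrt{s\epsilon}\,d+\alpha\epsilon d^2/\nu+\nu s\beta(\theta/\nu)\}.$$
Thus $\|H\|\le b$. Since $\|Qe_j\|^2\le Q_{jj}\le\epsilon$, we also have $\|QHe_i\|\le\sqrt\epsilon\,b$.

Above the diagonal, the entries of $N'$ and $N''$ are independent, centered, $\nu\Lambda$-Lipschitz functions of standard normal variables. So both matrices have norm at most $C\nu\Lambda\sqrt{p+x}$ with probability at least $1-Ce^{-x}$ [Vershynin (2018), Corollary 4.4.8].

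The matrix $N''$ is independent of $Q$. Given $Q$, the variable $\|QN''e_i\|$ is a $\nu\Lambda$-Lipschitz function of a standard Gaussian vector, with second moment at most $\nu^2\Lambda^2\epsilon p$. By Gaussian concentration it is at most $\nu\Lambda(\sqrt{\epsilon p}+\sqrt{2x})$ for all $i$, with probability at least $1-pe^{-x}$.

On these events, with $\lambda=b+C\nu\Lambda\sqrt{p+x/\epsilon}$ and $W=T''-L^*$,
$$\|T'-L^*\|\le\lambda,\qquad\|W\|\le\lambda,\qquad\max_i\|QWe_i\|\le\sqrt\epsilon\,\lambda.$$
The projection $P=P_{L^*}$ is feasible in (11) and has objective value at most $\lambda$. Hence $\|L^*(I-Q)\|\le2\lambda$. Now
$$L_1-L^*=-(I-Q)L^*P(I-Q)+QW+(I-Q)WQ.$$
This matrix has norm at most $4\lambda$. Since $\|P(I-Q)e_i\|\le2\sqrt\epsilon$, each of its columns has norm at most $6\sqrt\epsilon\,\lambda$. ∎

We can now define the estimator. Put $J=0$ in case (I) and $J=\lceil5/\gamma\rceil$ in case (II). Let $\nu=\tau_+\sqrt{2J+3}$, and let $k_0\ge0$ be the least integer with $4^{k_0}\nu R\ge M$. Start from the zero matrix and run two stages.

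1. For $k=k_0,k_0-1,\dots,0$, make a refinement step at noise level $2^k\nu$. Use the score (10) with $\alpha_k=s/(2^{k+1}R)$.
2. If $s>\sqrt p$, make $J$ further steps at noise level $\nu$. Use the score of Lemma 4 with $\vartheta=\theta/\nu$.

The copies have total precision at most $(2J+3)/\nu^2=\tau_+^{-2}$, as required. Call the output $\hat L$. It is a randomized estimator that uses $s,\theta,M,\gamma$, but neither the rank nor $\sigma$.

**Theorem 2.** *Suppose that $n\ge4p$, that (2) holds, and that $(S^*,L^*)\in\mathcal U(s,\epsilon,\theta)$. There are constants $c_1,C_1>0$, depending only on $M$ and $\gamma$, such that*
$$\|\hat L-L^*\|\le C_1\rho(c_1\theta)$$
*with probability at least $1-C_1p^{-6}$. On this event, if $\sigma>2C_1\rho(c_1\theta)$, the number of eigenvalues of $\hat L$ above $C_1\rho(c_1\theta)$ equals $\operatorname{rank}(L^*)$.*

**Proof.** We may assume that $p$ is large. By Theorem 1(ii), it is enough to work in model (4). We first check that

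$$
e^{\ell/8}\sqrt{p+(\log p)/\epsilon}\le CR.\tag{13}
$$

The bound $e^{\ell/8}\sqrt p\le CR$ is clear for $s\le\sqrt p$ and follows from (9) otherwise. In case (II) this suffices, since $(\log p)/\epsilon\le p$. In case (I) the remaining term is at most $(e+p)^{1/8}\sqrt{s(\log p)/c_0}$. For large $p$ this is below $\sqrt s\,(p/\ell)^{1/4}\le R$.

Consider the first stage. Let $4^k\nu Ry_k$ be the error in $\|\cdot\|_\epsilon$ after step $k$. The initial error is $\|L^*\|_\epsilon\le M$, so $y_{k_0+1}\le1$. Since $\alpha_k\le\omega/2$, the score at step $k$ has $\Lambda\le e^{\ell/8}$. Apply (12) at noise level $2^k\nu$ with $x=(7+k)\log p$. Together with (13), this gives

$$
y_k\le C\big(\sqrt{c_0}\,y_{k+1}+c_0\,y_{k+1}^2+1\big),
$$

with an absolute constant $C\ge1$. Choose $c_0\le1/(9C^2)$. By induction, $y_k\le3C$ for every $k$. The failure probabilities sum to $O(p^{-6})$.

The first stage therefore ends with error at most $C\nu R$. This proves the bound in case (I). It also proves it when $s\le\sqrt p$, since then $R\le2\sqrt p$.

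Now suppose that (II) holds and $s>\sqrt p$. Then $\omega R\le Cs$ by (9), and $s\epsilon\le p^{-\gamma/2}$. Apply (12) with $x=7\log p$, together with Lemma 4. As long as the error $d$ is at most a fixed multiple of $\nu R$, one step replaces it by at most
$$p^{-\gamma/5}d+C\nu R_\vartheta.$$
Since $R_\vartheta\le R$, the error remains of that order. After $J$ steps it is at most $C\nu R/p+2C\nu R_\vartheta\le C'\nu R_\vartheta$, because $R\le2p$.

Since $\nu$ is a multiple of $n^{-1/2}$ depending only on $M$ and $\gamma$, the norm bound follows. Weyl's inequality gives the statement about the rank. ∎

**Remark 3.** With $\theta=0$ and $s\epsilon\le c_0$, rank consistency holds once $n\ge\max\{4p,\ C(p+s^2/\ell)/\sigma^2\}$, where $C$ depends on $M$. The procedure never estimates the graph, whose edges may be individually undetectable.

### 3.2. Lower bound for $\sigma$

We now show that Theorem 2 cannot be improved, even for deciding between zero and one latent variable. The proof combines moment matching, as in Cai and Low (2011), with the second moment method for spiked matrices [see Perry et al. (2018)]. Theorem 1(i) lets us apply both with independent noise.

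**Theorem 3.** *Suppose that $n\ge4p$ and that (2) holds. There are constants $c_2,C_2,p_0>0$, depending only on $M$ and $\gamma$, with the following property. For $p\ge p_0$ and $\sigma_0=c_2\min\{\rho(C_2\theta),1\}$,*

$$
\inf_{\hat r}\sup\ \mathbb P\big(\hat r\ne\operatorname{rank}(L^*)\big)\ge\frac25,\qquad\inf_{\hat L}\sup\ \mathbb P\big(\|\hat L-L^*\|\ge\sigma_0/2\big)\ge\frac25.
$$

*The suprema are over $(S^*,L^*)\in\mathcal U(s,1/p,\theta)$ with $\operatorname{rank}(L^*)\le1$ and $\sigma\ge\sigma_0$. Randomized estimators are allowed.*

**Proof.** Put $\tau=\tau_-$ and $\vartheta=\theta/\tau$. We may assume $s\le n/\log^3p$. In case (II) this holds for large $p$. In case (I), a larger $s$ can be replaced by $\lfloor n/\log^3p\rfloor$, for which $\rho(0)\ge1$ already.

*The two priors.* Let $\mu>0$, and let $\pi_0,\pi_1$ be probability measures on $\mathbb R$, with $\pi_0$ symmetric. Draw $u$ uniformly from $\{\pm1\}^p$. Under hypothesis $a\in\{0,1\}$, draw $\xi_{ij}=\xi_{ji}$ independently from $\pi_a$ for $i<j$, and set

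$$
\Omega^*_{ii}=1,\qquad\Omega^*_{ij}=\tau u_iu_j\xi_{ij},\qquad L^*=a\,\tau\mu\,uu^T,\qquad S^*=\Omega^*+L^*.\tag{14}
$$

Under hypothesis 1, the matrix $L^*$ has coherence $1/p$ and eigenvalue $\tau\mu p$, and $S^*_{ij}=\tau u_iu_j(\xi_{ij}+\mu)$.

Let $f_a=\pi_a*\varphi$. Let $\chi_1$ and $\chi_2$ be the squared $L^2(f_0)$ norms of the odd and even parts of $f_1/f_0-1$. We will arrange that

$$
\chi_1\le10^{-3}/p,\qquad\chi_2\le10^{-3}/p^2.\tag{15}
$$

Let $\mathbb P_0,\mathbb P_1$ be the two marginal laws of $\Omega^*+\tau Z$, and let $u'$ be an independent copy of $u$. Under $\mathbb P_0$, the entries above the diagonal divided by $\tau$ are independent with density $f_0$. Therefore

$$
\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E\prod_{i<j}\big(1+\chi_2+u_iu_ju_i'u_j'\chi_1\big)\le e^{p^2\chi_2/2}\,\mathbb E\,e^{\chi_1(u^Tu')^2/2}\le\frac{e^{p^2\chi_2/2}}{\sqrt{1-p\chi_1}}.
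$$

So (15) implies that $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.03$.

*The first term of (3).* Take $\pi_0=\delta_0$, $\pi_1=\delta_{-\mu}$ and $\mu=10^{-2}p^{-1/2}$. Then $\chi_1=\sinh(\mu^2)$ and $\chi_2=\cosh(\mu^2)-1$, so (15) holds. The pairs (14) belong to the class, and the eigenvalue is of order $\sqrt{p/n}$.

If $s\le\sqrt p$ or $\vartheta>\omega$, then $\rho(C_2\theta)\le2\sqrt{p/n}$ for large $C_2$, and this construction is enough.

*The second term of (3).* Suppose that $s>\sqrt p$ and $\vartheta\le\omega$. Put $\eta=s/p$ and

$$
\mu=\min\big\{c_3\,\eta\,\omega^{-1}e^{-C_3\omega\vartheta},\ 1/(\tau p)\big\},
$$

with $c_3$ small and $C_3$ large. Let $\ell_1=\ell$ and $\ell_2=2\log p\ge\ell$. For $j=1,2$, define
$$a_j=4\sqrt{\ell_j},\qquad K_j=\lceil e^2a_j^2\rceil,\qquad I_j=\{x:\ b\le|x|\le a_j\},\qquad b=\vartheta+\mu\le a_j/2.$$
Either $s\ge p^{3/4}$, in which case $\ell_2\le4\ell$, or else $\eta\le p^{-1/4}$. In both cases $\mu\sqrt{\ell_2}\le C$.

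Let $F$ be a real polynomial of degree at most $K_j$ with $|F|\le1$ on $I_j$. Then $F(x)^2+F(-x)^2$ is a polynomial of degree at most $K_j$ in $x^2$, bounded by 2 for $x^2\in[b^2,a_j^2]$. The extremal property of Chebyshev polynomials gives

$$
\sup_{|x|\le a_j}F(x)^2\le2\Big(\frac{a_j+b}{a_j-b}\Big)^{K_j}\le Ce^{C\vartheta\sqrt{\ell_j}}.
$$

Applying Bernstein's inequality for polynomials $j$ times, we obtain
$$\sup_{|x|\le a_j/2}|F^{(j)}(x)|\le C\ell_j^{\,j/2}e^{C\vartheta\sqrt{\ell_j}}.$$

By the Hahn–Banach and Riesz theorems, there are an odd signed measure $\lambda_1$ on $I_1$ and an even signed measure $\lambda_2$ on $I_2$ such that

$$
\int F\,d\lambda_1=\frac{F(\mu)-F(-\mu)}2\quad(\deg F\le K_1),
$$
$$
\int F\,d\lambda_2=\frac{F(\mu)+F(-\mu)}2-F(0)\quad(\deg F\le K_2).
$$

Their total variations satisfy $\|\lambda_j\|\le C\mu^j\ell_j^{\,j/2}e^{C\vartheta\sqrt{\ell_j}}$.

We claim that $\|\lambda_j\|\le\eta/8$ for suitable $c_3,C_3$. This is immediate for $j=1$, and for $j=2$ when $\ell_2\le4\ell$. Otherwise $\eta\le p^{-1/4}$, and $\vartheta\le\omega$ gives $C\vartheta\sqrt{\ell_2}\le\frac18\log p+C'\omega\vartheta$. Thus $\|\lambda_2\|\le Cc_3^2\,\eta\,p^{-1/8}\log p\le\eta/8$, as claimed.

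Put $\lambda=|\lambda_1|+|\lambda_2|$, which is symmetric, and

$$
\pi_0=\frac{\delta_0+\lambda}{1+\|\lambda\|},\qquad\pi_1=\frac{\delta_{-\mu}+\lambda+\lambda_1-\lambda_2}{1+\|\lambda\|}.
$$

These are probability measures with mean zero. The odd part of $\pi_1-\pi_0$ has vanishing moments up to order $K_1$, and the even part up to order $K_2$. Their higher moments of order $k$ are at most $\eta a_1^k$ and $\eta a_2^k$ in absolute value.

For a compactly supported signed measure $\zeta$,
$$\int\frac{(\zeta*\varphi)^2}\varphi=\sum_{k\ge0}\frac1{k!}\Big(\int x^kd\zeta\Big)^2.$$
Since $f_0\ge\varphi/2$, it follows that

$$
\chi_j\le2\eta^2\sum_{k>K_j}\frac{a_j^{2k}}{k!}\le2\eta^2e^{-K_j}\le2\eta^2e^{-100\ell_j}.
$$

As $\eta^2e^{-\ell_1}\le1/p$ and $e^{-\ell_2}=p^{-2}$, condition (15) holds.

We next check that the pairs (14) belong to the class with probability $1-o(1)$.

- By construction, $\|L^*\|\le1$ and every edge has strength at least $\tau(b-\mu)=\theta$.
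- Each degree is dominated by a binomial variable with mean at most $s/4$. Since $s>\sqrt p$, Chernoff's inequality shows that all degrees are at most $s$ with probability $1-o(1)$.
- The $\xi_{ij}$ are centered, bounded by $a_2$, and have variance at most $C\eta\log p$. The matrix Bernstein inequality [Tropp (2012)] gives $\|\Omega^*-I\|\le C\tau\sqrt s\log p=o(1)$ with probability $1-o(1)$.

*Conclusion.* Choose the construction with the larger eigenvalue $\tau\mu p$. For suitable $c_2,C_2$, that eigenvalue is at least $\sigma_0$. Condition both priors on membership in the class. By Theorem 1(i), the two marginal laws of $(X_1,\dots,X_n)$ are then within total variation distance $0.03+o(1)$.

For large $p$, every test between the hypotheses thus errs with probability at least $2/5$ under one of them. Apply this to the tests $\mathbf 1\{\hat r\ne0\}$ and $\mathbf 1\{\|\hat L\|\ge\sigma_0/2\}$. ∎

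**Remark 4.** The first construction gives a lower bound of order $\sqrt{p/n}$, as announced without proof in Remark 4 of Ren and Zhou (2012). In the second, $L^*$ has a flat eigenvector and entries of order at most $n^{-1/2}$. Both components also have bounded matrix $l_1$ norm when $n\ge s^2\log p$. So even in their setting, the rate $\sqrt{p/n}$ cannot extend beyond $s\asymp\sqrt p$ without a condition on the edge strengths.

## 4. Concluding remarks and further questions

Under (2) and for $n\ge4p$, we have located the pairs $(\theta,\sigma)$ that permit rank consistency, up to constant factors in each coordinate. The degree does not multiply $\sqrt{p/n}$. It contributes a separate term, which matters only beyond $s\asymp\sqrt p$ and decays exponentially in the edge strength.

Several questions remain open. For $\theta>0$ we assumed that $s\epsilon$ is polynomially small, so that the second stage needs a bounded number of fresh copies. We expect (3) to remain correct under $s\epsilon\le c_0$, but have proved this only for $\theta=0$. Our estimator is randomized and uses $s$ and $\theta$, and a practical adaptive version would be valuable. We have not determined whether regularized maximum likelihood attains (3). Finally, Theorem 1 loses a constant factor in the noise level, so the exact constants in these thresholds will require another argument.
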